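# When Can Data Distinguish an Integral Gaussian Process from Its Finite-Sample Variant?

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral Gaussian process (IGP) is obtained by applying the $p$-th power of a kernel integral operator to a Gaussian process. In computations the operator is replaced by the Gram matrix of the training inputs. We ask whether noisy responses at those same inputs can reveal the replacement. For every bounded kernel, every nondegenerate driving process and every $p\in(0,1]$ other than $1/2$, they cannot, provided the IGP has its sample paths in the reproducing kernel Hilbert space (RKHS): the total variation distance between the two laws of the responses tends to zero. At $p=1/2$ this is false, and an additional $(\log\log)^2$ moment condition is sufficient and optimal. For prediction at new inputs we also find the optimal condition, which is stronger when $p\le1/2$. The results use no unlabeled data, spectral gaps or bounds on eigenfunctions.

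## 1 Introduction

Gaussian process (GP) priors are often specified through a function of an operator that has to be discretized before use. Extending Pillai et al. (2007), Tan and Mukherjee (2018) introduced the IGP $f=\mathscr K^p\nu$, where $\nu$ is a GP and $\mathscr K$ is the integral operator of a kernel $\kappa$. The construction is designed to place the sample paths in the RKHS of $\kappa$. It serves as a prior in the model
$$
y_i=f(x_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}\mathcal N(0,\sigma^2). \tag{1}
$$
The operator $\mathscr K$ depends on the unknown distribution of the inputs. Inference is therefore based on a finite-sample variant, the SIGP, in which a power of the Gram matrix takes the place of $\mathscr K^p$.

Do the two priors lead to the same inference? Consistency of the discretization does not settle this. It typically makes an error of order at least $n^{-1/2}$ at each of the $n$ inputs, and $n$ observations can detect a shift of that size.

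Tan and Mukherjee appeal to the central limit theorem for $n^{-1}\sum_i\nu(x_i)\kappa_p(\cdot,x_i)$, where $\kappa_p$ is the kernel of $\mathscr K^p$. In the prior they compute with, however, $\kappa_p$ is itself built from the sample when $p<1$. Spectral approximation by Gram matrices is well developed (Koltchinskii and Giné, 2000; Rosasco et al., 2010; Bae and Polonik, 2026). For fractional powers the standard tool is the inequality $\|A^p-B^p\|\le\|A-B\|^p$ (see e.g., Blanchard and Krämer, 2010). It gives an error of order $n^{-p/2}$, and only for paths of $\nu$ in the RKHS.

The closest comparison of the resulting predictors is by Zhai et al. (2024), who treat integer powers of a kernel computed from $N\ge n$ inputs. Their Theorem 3 bounds the squared distance between the two ridge predictors by a multiple of $\beta^{-2}N^{-1/2}$. At the Bayesian ridge $\beta=\sigma^2/n$, this is small only if $N\gg n^4$. Sanz-Alonso and Yang (2022) also use polynomially many unlabeled points, for priors built from graph Laplacians. They transfer contraction rates by the approximation theorem of van der Vaart and van Zanten (2008). Conclusions about entire posterior distributions are known for low-rank approximations of a given covariance kernel (Burt et al., 2019), but here the covariance kernel is unknown.

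This paper takes $N=n$ and makes three contributions.

1. We prove that the IGP and the SIGP are asymptotically indistinguishable under explicit moment conditions, which are vacuous for $p>1/2$. Their marginal likelihoods, posterior means and predictive distributions then agree in the limit.
2. We prove that for every $p\le1/2$ these conditions are optimal over the class of bounded kernels.
3. When $\nu$ has covariance $\kappa$, we give a non-asymptotic bound whose order is attained for every polynomial eigenvalue decay.

### 1.1 Outline of the Paper

Section 2 defines the two processes and states the results. Section 3 contains the proofs, and Section 4 concludes.

### 1.2 Notation

We write $\mathcal H$ for the RKHS of $\kappa$ and $\kappa_x=\kappa(\cdot,x)$. The norm $\|\cdot\|$ is that of $\mathcal L^2=\mathcal L^2(\mu)$, and $|\cdot|$ is Euclidean. The operator and Frobenius (Hilbert–Schmidt) norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$. The training inputs are $\mathbf X=(x_1,\dots,x_n)$, with Gram matrix $\mathbf K$. We set $\langle v,v'\rangle_n=n^{-1}\sum_{i\le n}v_iv_i'$, identifying a function $g$ with the vector $g(\mathbf X)$. Powers of a singular matrix vanish on its null space. The symbol $\mathbb E$ averages over the inputs and $\mathbb E_\nu$ over $\nu$. Positive constants $c,C$ depend only on $p$ unless stated otherwise.

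## 2 Integral Gaussian Processes and Their Finite-Sample Variant

Let $\mu$ be a probability measure with full support on a separable metric space $\mathcal X$. Let $\kappa$ be a continuous positive definite kernel with $\kappa(x,x)\le1$ whose integral operator $\mathscr K$ is injective on $\mathcal L^2$. Its eigenvalues satisfy $\lambda_k>0$ and $\sum_k\lambda_k\le1$. The eigenfunctions $e_k$ form an orthonormal basis of $\mathcal L^2$, and the $\sqrt{\lambda_k}e_k$ form one of $\mathcal H$ (Steinwart and Scovel, 2012).

Let $\nu$ be a centered, jointly measurable GP with covariance $\kappa_\nu$ and $\mathbb E_\nu\|\nu\|^2<\infty$. We assume that it is *nondegenerate*, meaning that its covariance operator is injective on $\mathcal L^2$. Put $\varphi_k=\langle\nu,e_k\rangle$. The inputs $x_1,x_2,\dots$ are i.i.d. from $\mu$ and independent of $\nu$.

Fix $0<p\le1$ and $\sigma>0$. The IGP and the SIGP are
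$$
f=\mathscr K^p\nu=\sum_k\lambda_k^p\varphi_ke_k,\qquad
f_n=\mathscr K_n^p\nu:=n^{-p}\kappa(\cdot,\mathbf X)\,\mathbf K^{p-1}\nu(\mathbf X).
$$
The representer coefficients of $f_n$ have covariance $n^{-2p}\mathbf K^{p-1}\kappa_\nu(\mathbf X,\mathbf X)\mathbf K^{p-1}$. This is the prior in Section 2.4 of Tan and Mukherjee (2018), who take $p\ge1/2$.

We study two total variation distances, both conditional on the inputs.

- $d_n$ is the distance between the laws of $(y_1,\dots,y_n)$ in (1) under $f$ and under $f_n$.
- $d_n^+$ is the corresponding distance for $(y_1,\dots,y_{2n})$. Here $x_{n+1},\dots,x_{2n}$ are test inputs, which are not used to build $f_n$.

### 2.1 Characterizing Indistinguishability

Define two weights on $(0,1]$:

| | $p<1/2$ | $p=1/2$ | $p>1/2$ |
|---|---|---|---|
| $w_p(\lambda)$ | $\lambda^{2p-1}$ | $(\log\log(16/\lambda))^2$ | $1$ |
| $w_p^+(\lambda)$ | $\lambda^{2p-1}\log(16/\lambda)$ | $\log(16/\lambda)$ | $1$ |

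**Theorem 1.**

(a) *If $\sum_kw_p(\lambda_k)\mathbb E_\nu\varphi_k^2<\infty$, then $d_n\to0$ in probability. At $p=1/2$ the condition can be dropped if the $\varphi_k$ are uncorrelated.*

(b) *If $\sum_kw_p^+(\lambda_k)\mathbb E_\nu\varphi_k^2<\infty$, then $d_n^+\to0$ in probability.*

By Fernique's theorem, $f\in\mathcal H$ almost surely if and only if $\sum_k\lambda_k^{2p-1}\mathbb E_\nu\varphi_k^2<\infty$. For $p\ne1/2$, the condition in (a) thus says exactly that the sample paths lie in the RKHS. The property for which the IGP was designed also guarantees that its discretization cannot be detected. The next theorem shows that $p=1/2$ is a true exception and that neither weight can be lowered.

**Theorem 2.** *Let $0<p\le1/2$ and let $\omega:(0,1]\to[1,\infty)$ be non-increasing.*

(a) *If $\omega(\lambda)=o(w_p(\lambda))$ as $\lambda\to0$, there are $\mathcal X,\mu,\kappa,\nu$ as above with $\sum_k\omega(\lambda_k)\mathbb E_\nu\varphi_k^2<\infty$ and $d_n\to1$ in probability.*

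(b) *If $\omega(\lambda)=o(w_p^+(\lambda))$, there are $\mathcal X,\mu,\kappa,\nu$ as above, with uncorrelated $\varphi_k$, such that $\sum_k\omega(\lambda_k)\mathbb E_\nu\varphi_k^2<\infty$ and $\limsup_n\mathbb E\,d_n^+=1$.*

Taking $\omega=w_p$ in (b) gives a model whose discretization is invisible in the training data, yet is detected with probability near one from test data for infinitely many $n$.

The main estimate behind Theorem 1 says that a fractional power of the Gram matrix attains the Monte Carlo rate on the sample.

**Proposition 1.** *For every $g=\sum_kg_ke_k$ for which the right side is finite,*
$$
\mathbb E\|\mathscr K_n^pg-\mathscr K^pg\|_n^2\le\frac Cn\sum_kw_p(\lambda_k)g_k^2 .
$$

This bounds the squared error summed over the sample by a constant. The remaining step is to show that the error lies mostly in directions where the prior variance greatly exceeds the noise variance. Nondegeneracy is used only in that step.

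### 2.2 Rates of Convergence

If $\kappa_\nu=\kappa$, then $f(\mathbf X)$ has covariance $\kappa_{2p+1}(\mathbf X,\mathbf X)$ and $f_n(\mathbf X)$ has covariance $n^{-2p}\mathbf K^{2p+1}$. We are then comparing the Gram matrix of a power with the power of a Gram matrix.

**Theorem 3.** *Let $\kappa_\nu=\kappa$ and $\tau=(\sigma^2/n)^{1/(2p+1)}$.*

(a) *For every $n$,*
$$
\mathbb E\,d_n^2\le\frac{104}{n\tau}\sum_k\min\{1,\lambda_k/\tau\}^{\min\{1,2p\}} .
$$
*In particular, if $\lambda_k\asymp k^{-\alpha}$ with $\alpha>1$ and $2p\alpha>1$, then $\mathbb E\,d_n^2=O(n^{-\gamma})$, where $\gamma=\frac{2p\alpha-1}{\alpha(2p+1)}$.*

(b) *Let $\mathcal X=\mathbb N$, $\kappa(x,z)=1_{x=z}$ and $\mu\{k\}=\lambda_k\propto k^{-\alpha}$, with any $\alpha>1$. Then $\mathbb E\,d_n^2\asymp\min\{1,n^{-\gamma}\}$. In this family, $d_n\to0$ if and only if the IGP has its paths in $\mathcal H$.*

**Radial Kernels.** For the Gaussian kernel with Gaussian inputs on $\mathbb R$, the eigenvalues decay geometrically. Hence $\mathbb E\,d_n^2=O(n^{-2p/(2p+1)}\log n)$ for every $p$.

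**Brownian Bridge.** Here $\lambda_k=(\pi k)^{-2}$, so $\mathbb E\,d_n^2=O(n^{-(4p-1)/(4p+2)})$ for $p>1/4$. Theorem 1(b) also applies in both examples.

### 2.3 The Posterior and Predictive Distributions

Let $\mathbf V$ and $\widehat{\mathbf V}$ be the covariance matrices of $\mathbf y=(y_1,\dots,y_n)$ under the IGP and the SIGP. Under the IGP, the function values at $\mathbf X$ have posterior mean and covariance
$$
\mathbf m=\mathbf y-\sigma^2\mathbf V^{-1}\mathbf y,\qquad \boldsymbol\Sigma=\sigma^2\mathbf I-\sigma^4\mathbf V^{-1}.
$$
Define $\widehat{\mathbf m}$ and $\widehat{\boldsymbol\Sigma}$ likewise from $\widehat{\mathbf V}$.

**Corollary 1.** *Assume the condition of Theorem 1(a).*

(i) *$\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F\to0$ in probability.*

(ii) *If $\mathbf y$ is drawn from the IGP model, then $|\widehat{\mathbf m}-\mathbf m|$ and the difference of the log marginal likelihoods tend to zero in probability.*

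(iii) *If $\mathbf y=f_0(\mathbf X)+\boldsymbol\epsilon$ for any fixed $f_0$, then*
$$\mathbb E_\epsilon|\widehat{\mathbf m}-\mathbf m|^2\le o_P(1)\,\big(1+f_0(\mathbf X)^\top\mathbf V^{-1}f_0(\mathbf X)\big).$$

(iv) *Under the condition of Theorem 1(b), with $\mathbf y$ as in (ii), the total variation distance between the two joint predictive distributions of the $n$ test responses tends to zero in probability.*

The norm in (ii) is unnormalized, so the posterior means differ by $o_P(n^{-1/2})$ in $\|\cdot\|_n$.

## 3 Theoretical Underpinnings and Proofs

We first collect facts about Gaussian measures and sampling operators. We then bound the error of a Gram matrix power and prove the theorems in order.

### 3.1 Gaussian Measures and Sampling Operators

**Lemma 1** (Devroye et al., 2018, Theorem 1.1). *Let $\mathbf V,\widehat{\mathbf V}$ be positive definite and $\boldsymbol\Delta=\mathbf V^{-1/2}\widehat{\mathbf V}\mathbf V^{-1/2}-\mathbf I$. The total variation distance between $\mathcal N(0,\mathbf V)$ and $\mathcal N(0,\widehat{\mathbf V})$ lies between $\frac1{100}\min\{1,\|\boldsymbol\Delta\|_F\}$ and $\frac32\min\{1,\|\boldsymbol\Delta\|_F\}$.*

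**Lemma 2.** *Let $\mathbf a,\widehat{\mathbf a}$ be centered and jointly Gaussian. Put $\mathbf V=\operatorname{Cov}(\mathbf a)+\sigma^2\mathbf I$, $\widehat{\mathbf V}=\operatorname{Cov}(\widehat{\mathbf a})+\sigma^2\mathbf I$ and $\eta^2=\operatorname{tr}(\mathbf V^{-1}\operatorname{Cov}(\widehat{\mathbf a}-\mathbf a))$. Then the distance in Lemma 1 is at most $5\eta$.*

*Proof.* Write $\mathbf a=\mathbf A\mathbf z$ and $\widehat{\mathbf a}-\mathbf a=\mathbf B\mathbf z$ with $\mathbf z$ standard normal. Then $\widehat{\mathbf V}-\mathbf V=\mathbf A\mathbf B^\top+\mathbf B\mathbf A^\top+\mathbf B\mathbf B^\top$. Since $\|\mathbf V^{-1/2}\mathbf A\|_{op}\le1$ and $\|\mathbf V^{-1/2}\mathbf B\|_F=\eta$, we have $\|\boldsymbol\Delta\|_F\le2\eta+\eta^2$. Apply Lemma 1 if $\eta\le1$. Otherwise the claim is trivial. ∎

Let $S:\mathcal H\to(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$ be evaluation at $\mathbf X$, so that $S^*v=n^{-1}\sum_iv_i\kappa_{x_i}$. Put $\mathbf G=SS^*=\mathbf K/n$ and $T_n=S^*S$. Then $0\preceq T_n\preceq I$, $\|h\|_n=\|T_n^{1/2}h\|_{\mathcal H}$, and $T=\mathbb ET_n$ is the restriction of $\mathscr K$ to $\mathcal H$. From $\mathscr K_n^pg=S^*\mathbf G^{p-1}g(\mathbf X)$ we obtain
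$$
\|\mathscr K_n^pg\|_{\mathcal H}^2=\langle g,\mathbf G^{2p-1}g\rangle_n,\qquad\text{and}\qquad \mathscr K_n^ph=T_n^ph\quad(h\in\mathcal H). \tag{2}
$$
For $g\in\mathcal L^2$, the element $\xi(g)=S^*g(\mathbf X)-\mathscr Kg$ is a centered i.i.d. average in $\mathcal H$. Hence
$$
\mathbb E\|\xi(g)\|_{\mathcal H}^2\le\|g\|^2/n. \tag{3}
$$

Test inputs are handled by a standard symmetrization argument in the manner of Rudelson (1999).

**Lemma 3.** *For $n\ge2$, with probability at least $1-2/n$, every $h\in\mathcal H$ satisfies*
$$\sum_{i\le2n}h(x_i)^2\le4n\|h\|_n^2+32\log n\,\|h\|_{\mathcal H}^2.$$

*Proof.* Let $T_n'$ be the analogue of $T_n$ for the test inputs, and let $s=32\log n/n$. Work on the span of the $2n$ representers. Put $Q=T_n+T_n'+s$ and $P_i=n^{-1}Q^{-1/2}(\kappa_{x_i}\otimes\kappa_{x_i})Q^{-1/2}$. Then $0\preceq P_i\preceq I/(ns)$ and $\sum_iP_i\preceq I$. Thus $B_i=P_{n+i}-P_i$ satisfy $\sum_{i\le n}B_i^2\preceq2I/(ns)$.

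Swapping $x_i$ with $x_{n+i}$ at random preserves $Q$ and the law of the inputs, and multiplies the $B_i$ by independent signs $\varepsilon_i$. For symmetric $d\times d$ matrices, Theorem 1.2 of Tropp (2012) states that
$$P\Big(\lambda_{\max}\Big(\sum_i\varepsilon_iB_i\Big)\ge t\Big)\le d\exp\Big(-\frac{t^2}{2\|\sum_iB_i^2\|_{op}}\Big).$$
At $t=1/2$ this is at most $2ne^{-ns/16}=2/n$. Outside this event $T_n'-T_n\preceq Q/2$, that is, $T_n'\preceq3T_n+s$. ∎

### 3.2 The Error of a Gram Matrix Power

Write $\mathscr E=\mathscr K_n^p-\mathscr K^p$. As in the theory of double operator integrals (Birman and Solomyak, 2003), we use the divided difference and its derivative,
$$
D(t,s)=\frac{t^p-s^p}{t-s},\qquad U(t,s)=-\partial_sD(t,s),\qquad t\ge0,\ s>0,
$$
with $D(s,s)=ps^{p-1}$. They satisfy
$$
0\le D(t,s)\le\max\{t,s\}^{p-1},\qquad 0\le U(t,s)\le\frac{s^{p-1}}{t+s}. \tag{4}
$$
The first bound is elementary, and $U=0$ if $p=1$. For $p<1$, differentiate
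$$D(t,s)=\frac{\sin\pi p}{\pi}\int_0^\infty\frac{u^p\,du}{(t+u)(s+u)}.$$
This gives $U\ge0$, $tU(t,s)\le D(s,s)=ps^{p-1}$ and $sU(t,s)\le sU(0,s)=(1-p)s^{p-1}$. Adding the last two bounds proves (4).

By (2),
$$
\mathscr Ee_k=(T_n^p-\lambda_k^p)e_k=D(T_n,\lambda_k)\,\xi(e_k). \tag{5}
$$
Let $g_{\le s}=\sum_{\lambda_k\le s}g_ke_k$. Substituting $D(t,\lambda)=D(t,1)+\int_\lambda^1U(t,s)\,ds$ in (5) gives, for $g$ with a finite expansion,
$$
\mathscr Eg=D(T_n,1)\,\xi(g)+\int_0^1U(T_n,s)\,\xi(g_{\le s})\,ds. \tag{6}
$$
Minkowski's inequality, (3) and the bound $\|U(T_n,s)\|_{op}\le s^{-2}$ now yield, for $0<\delta\le1$,
$$
n\,\mathbb E\|\mathscr E(g-g_{\le\delta})\|_{\mathcal H}^2\le\delta^{-2}\|g\|^2\qquad(g\in\mathcal L^2). \tag{7}
$$

**Proof of Proposition 1.** It suffices to treat finite expansions. Indeed, along a subsequence the truncations of $g$ converge almost surely at the inputs, and their images under $\mathscr K^p$ converge in $\mathcal H$, so Fatou's lemma applies. The first term in (6) has mean squared empirical norm at most $\|g\|^2/n$.

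By (4), $\int_0^1s^{2-2p}\,tU(t,s)^2ds\le\int_0^\infty t(t+s)^{-2}ds\le1$ for every $t\ge0$. Pairing with a unit vector and using the Cauchy–Schwarz inequality and the spectral theorem, we get for any $v_s\in\mathcal H$
$$
\Big\|\int_0^1T_n^{1/2}U(T_n,s)v_s\,ds\Big\|_{\mathcal H}^2\le\int_0^1s^{2p-2}\|v_s\|_{\mathcal H}^2\,ds. \tag{8}
$$
This holds for every design, so the dependence between $T_n$ and $\xi$ is harmless. With $v_s=\xi(g_{\le s})$, the expectation of the right side is at most $n^{-1}\sum_kg_k^2\int_{\lambda_k}^1s^{2p-2}ds$. This proves the proposition for $p\ne1/2$.

For $p=1/2$ we use the dyadic argument of Rademacher and Menshov (see Kashin and Saakyan, 1989). Say that $k$ lies in band $a\ge1$ if $2^{-a}<\lambda_k\le2^{1-a}$. For a set $I$ of integers, let $g_I$ be the part of $g$ in the bands $a\in I$.

For $s\in(2^{-a},2^{1-a}]$, replace $g_{\le s}$ in (6) by $g_{[a,\infty)}$. The difference has norm at most $\|g_{\{a\}}\|$. By (8), the resulting change has mean squared empirical norm at most $(\log2)\|g\|^2/n$. It remains to bound $\|\sum_aW_a\xi(g_{[a,\infty)})\|_{\mathcal H}$, where
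$$
W_a=T_n^{1/2}\big[D(T_n,2^{-a})-D(T_n,2^{1-a})\big].
$$
Since $\sqrt t\,D(t,s)=\sqrt t/(\sqrt t+\sqrt s)$, we have $W_a\succeq0$ and $\sum_aW_a\preceq I$. Hence $\|\sum_aW_av_a\|_{\mathcal H}^2\le\sum_a\|W_a^{1/2}v_a\|_{\mathcal H}^2$ for all $v_a$.

Let $J_r=[2^r,2^{r+1})$ for $r\ge0$. If $a\in J_r$, then $[a,2^{r+1})$ is a disjoint union of at most $r+1$ dyadic subintervals of $J_r$. Using $\sum_aW_a\preceq I$ again,
$$
\sum_{a\in J_r}\|W_a^{1/2}\xi(g_{[a,\infty)})\|_{\mathcal H}^2\le2\|\xi(g_{[2^{r+1},\infty)})\|_{\mathcal H}^2+2(r+1)\sum_{J}\|\xi(g_J)\|_{\mathcal H}^2 ,
$$
where $J$ runs over all dyadic subintervals of $J_r$. These form $r+1$ partitions of $J_r$. Taking expectations and summing over $r$ gives the bound
$$\frac2n\sum_r\big(r+(r+1)^2\big)\|g_{J_r}\|^2.$$
If $k$ lies in a band of $J_r$, then $2^r\le\log_2(2/\lambda_k)$, so $(r+1)^2\le Cw_{1/2}(\lambda_k)$. ∎

**Lemma 4.** *For $n\ge2$, $\ \log n\cdot\mathbb E\|\mathscr Eg\|_{\mathcal H}^2\le C\sum_kw_p^+(\lambda_k)g_k^2$ whenever the right side is finite.*

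*Proof.* Take $\delta=n^{-1/4}$. By (7), the part $g-g_{\le\delta}$ has mean squared error at most $n^{-1/2}\|g\|^2$. We may therefore assume $g=g_{\le\delta}$.

Suppose $p>1/2$. Then $\|\mathscr K^pg\|_{\mathcal H}^2\le\delta^{2p-1}\|g\|^2$. Also $\mathbb E\langle g,\mathbf Gg\rangle_n=\|\mathscr Kg\|_{\mathcal H}^2+\mathbb E\|\xi(g)\|_{\mathcal H}^2\le2\delta\|g\|^2$. By (2) and Hölder's inequality, $\mathbb E\|\mathscr K_n^pg\|_{\mathcal H}^2\le(2\delta)^{2p-1}\|g\|^2$. Both bounds decay polynomially in $n$.

For $p\le1/2$ we claim that
$$
\mathbb E\|\mathscr K_n^pg\|_{\mathcal H}^2\le\sum_k\lambda_k^{2p-1}g_k^2=\|\mathscr K^pg\|_{\mathcal H}^2 .
$$
This suffices, because $\log(16/\lambda_k)\ge\frac14\log n$ for $\lambda_k\le\delta$. At $p=1/2$ the claim follows from (2). For $p<1/2$, use
$$\langle g,(\mathbf G+s)^{-1}g\rangle_n=\min_{h\in\mathcal H}\big\{\|h\|_{\mathcal H}^2+s^{-1}\|g-h\|_n^2\big\}.$$
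The choice $h=\sum_k\frac{\lambda_k}{\lambda_k+s}g_ke_k$ bounds the expectation by $\sum_kg_k^2/(\lambda_k+s)$. Now integrate, using (2) and $t^{2p-1}=c\int_0^\infty s^{2p-1}(t+s)^{-1}ds$. ∎

### 3.3 Proof of Indistinguishability

**Proof of Theorem 1.** Let $\mathbf Z$ consist of the first $n$ inputs in part (a) and the first $2n$ in part (b). Let $\mathbf V=\operatorname{Cov}_\nu(f(\mathbf Z))+\sigma^2\mathbf I$, and define
$$|g|_V^2=g(\mathbf Z)^\top\mathbf V^{-1}g(\mathbf Z)\le\sigma^{-2}|g(\mathbf Z)|^2.$$
By Lemma 2, it suffices to show that $\mathbb E_\nu|\mathscr E\nu|_V^2\to0$ in probability.

First we show that $n^{-1}\mathbb E|g|_V^2\to0$ for every $g\in\mathcal L^2$. This quantity is at most $2\sigma^{-2}\|g\|^2$, so a dense set of $g$ is enough. For $u\in\mathcal L^2$, put $\zeta=\langle\nu,u\rangle$ and $g=\mathbb E_\nu[\zeta f]$. The Cauchy–Schwarz inequality gives $g(\mathbf Z)g(\mathbf Z)^\top\preceq(\mathbb E_\nu\zeta^2)\mathbf V$, so $|g|_V^2\le\mathbb E_\nu\zeta^2$ for all $n$. Moreover $g=\mathscr K^p\mathscr Cu$, where $\mathscr C$ is the covariance operator of $\nu$. Such functions are dense, since both operators are bounded and have dense range.

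Put $\rho_n=n^{-1}\sum_k\lambda_k|e_k|_V^2$. By dominated convergence, $\mathbb E\rho_n\to0$. Expanding in the basis $\sqrt{\lambda_k}e_k$ shows that $|h|_V^2\le n\rho_n\|h\|_{\mathcal H}^2$ for all $h\in\mathcal H$. Together with (7), this gives for every fixed $\delta$
$$
\mathbb E_\nu|\mathscr E(\nu-\nu_{\le\delta})|_V^2\le\rho_n\cdot O_P(1)=o_P(1).
$$

It remains to treat $\nu_{\le\delta}$. In part (a), Proposition 1 gives
$$
\sup_n\mathbb E\,\mathbb E_\nu|\mathscr E\nu_{\le\delta}|_V^2\le C\sigma^{-2}\sum_{\lambda_k\le\delta}w_p(\lambda_k)\mathbb E_\nu\varphi_k^2 .
$$
If $p=1/2$ and the $\varphi_k$ are uncorrelated, the same bound holds with weight $1$. Indeed, the cross terms vanish, and (4) and (5) give $\|\mathscr Ee_k\|_n\le\|\xi(e_k)\|_{\mathcal H}$.

In part (b), restrict the expectation to the event of Lemma 3. Proposition 1 and Lemma 4 then give the same bound with $w_p^+\ge w_p$ in place of $w_p$.

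In every case the right side tends to zero with $\delta$, and Markov's inequality completes the proof. ∎

**Proof of Corollary 1.** By Lemma 1, $\|\boldsymbol\Delta\|_F\to0$ in probability. The same then holds for $\boldsymbol\Delta'=(\mathbf I+\boldsymbol\Delta)^{-1}-\mathbf I$. We have $\widehat{\mathbf V}^{-1}-\mathbf V^{-1}=\mathbf V^{-1/2}\boldsymbol\Delta'\mathbf V^{-1/2}$ and $\mathbf V\succeq\sigma^2\mathbf I$. Therefore
$$
\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F\le\sigma^2\|\boldsymbol\Delta'\|_F,\qquad|\widehat{\mathbf m}-\mathbf m|\le\sigma|\boldsymbol\Delta'\mathbf V^{-1/2}\mathbf y| .
$$
The first bound is (i). Taking second moments over $\mathbf y$ in the second gives (iii) and the first claim of (ii). The ratio of the marginal likelihoods has mean absolute distance $2d_n$ from $1$, which gives the other claim. Finally, the distance between the conditional laws in (iv), averaged over $\mathbf y$, is at most $2d_n^+$. ∎

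### 3.4 Optimality of the Weights

Both examples in Theorem 2 live on a countable discrete space divided into finite blocks. The kernel vanishes between blocks, so $\mathscr K^p$ and $\mathscr K_n^p$ act on each block separately. For each $j\ge1$ we construct a block of mass $\theta\le2^{-j-1}$, a function $g^{(j)}$ supported on it, and an integer $n_j>n_{j-1}$ with two properties.

1. $\sum_k\omega(\lambda_k)\langle g^{(j)},e_k\rangle^2\le2^{-j}$.
2. Suppose $\nu=\zeta_jg^{(j)}$ on the block, with $\zeta_j$ standard normal. Then the expected distance between the two laws of the responses in the block is at least $1-\delta_j$, where $\delta_j\to0$. In (a) this holds for the training responses and all $n\ge n_j$. In (b) it holds for the test responses and $n=n_j$.

These properties suffice. Take the $\zeta_j$ independent. Put the remaining mass on one further point, where $\kappa=1$ and $\nu$ is an independent standard normal. To make $\nu$ nondegenerate, add independent white noise on each block. Choose its variance on block $j$ so small that it adds at most $2^{-j}$ to the weighted sum, and changes the expected distances for $n\le n_{j+1}$ by at most $2^{-j}$. This is possible by continuity, as only finitely many configurations of inputs in the block are involved. Discarding responses cannot increase total variation, so the theorem follows.

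**Proof of Theorem 2(a).** Divide the block into $L$ cells of equal mass, with cell $i$ consisting of $4^i$ equally likely points. Set $t_i=\theta4^{-i}/(2L)$, and let $\mathbf O$ be an $L\times L$ orthogonal matrix. Define $\kappa$ by the following eigenfunctions.

- The space $F_i$ of functions supported on cell $i$ with zero sum has eigenvalue $t_i$.
- The unit vector $\phi_l$, equal to $\sqrt{L/\theta}\,O_{il}$ on cell $i$, has eigenvalue $t_l$.

Then $\kappa(x,x)\le\frac12+\frac18$.

Let $g=\sum_l\beta_l\phi_l$ with $|\boldsymbol\beta|=1$. The block is finite-dimensional and $T_n\to T$. By (5) and the central limit theorem, $\sqrt n\,\mathscr Eg$ converges in law to a centered Gaussian element $\Gamma$ with the covariance of
$$
\psi_x=\sum_l\beta_l\phi_l(x)D(T,t_l)\kappa_x,\qquad x\sim\mu .
$$
Let $\Pi_i$ be the $\mathcal L^2$ projection onto $F_i$, and put $M_{il}=\sqrt{t_i}\,D(t_i,t_l)$. We have $\Pi_i\kappa_x=t_i\sum_{e_k\in F_i}e_k(x)e_k$, and each $\phi_l$ is constant on cell $i$. Hence $\Pi_i\psi_x$ has mean zero and
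$$
\mathbb E\|\Pi_i\Gamma\|^2=\frac L\theta\,t_i^2(4^i-1)\Big(\sum_lD(t_i,t_l)O_{il}\beta_l\Big)^2\ge\frac38\Big(\sum_lM_{il}O_{il}\beta_l\Big)^2 .
$$
For a suitable $\boldsymbol\beta$, the sum over $i$ is therefore at least $\frac38\|\mathbf M\circ\mathbf O\|_{op}^2$, where $\circ$ is the entrywise product.

Take $\theta=2^{-b}$. We claim that for all large $b$ we can choose $L$ and $\mathbf O$ so that
$$
\|\mathbf M\circ\mathbf O\|_{op}^2\ge c\,w_p(t_L). \tag{9}
$$
If $p<1/2$, take $L=1$, since $M_{11}^2=p^2t_1^{2p-1}$.

If $p=1/2$, take $L=b$. Now $M_{il}=(1+2^{i-l})^{-1}$ is a smoothed triangular truncation. Following Kwapień and Pełczyński (1970) and Davies (1988), we test it on the matrix $H_{il}=1/(l-i)$ with zero diagonal. Hilbert's inequality gives $\|\mathbf H\|_{op}\le\pi$. Since $M_{il}-M_{li}\ge1/3$ for $i<l$,
$$
\|\mathbf M\circ\mathbf H\|_{op}\ge\frac1L\sum_{i<l}\frac{M_{il}-M_{li}}{l-i}\ge\frac{\log L-1}3 .
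$$
The contraction $\mathbf H/\pi$ is a convex combination of orthogonal matrices. One of them must satisfy $\|\mathbf M\circ\mathbf O\|_{op}\ge(\log L-1)/(3\pi)$. As $\log\log(16/t_L)\asymp\log L$, this proves (9).

Choose $b>j$ so large that $\omega(t_L)\le4^{-j}w_p(t_L)$, and set $g^{(j)}=(2^j/w_p(t_L))^{1/2}g$. Property 1 holds because $t_L$ is the smallest eigenvalue of the block.

The function $\mathscr K^pg^{(j)}$ is constant on cells. Let $\mathbf r$ be the component of $(\mathscr K_n^pg^{(j)})(\mathbf X)$ orthogonal to the vectors that are constant on cells. In the direction of $\mathbf r$, the responses have variance $\sigma^2$ under the IGP and $\sigma^2+|\mathbf r|^2$ under the SIGP. As $n\to\infty$, $|\mathbf r|^2$ converges in law to
$$Q_j=\frac{2^j}{w_p(t_L)}\sum_i\|\Pi_i\Gamma\|^2,\qquad \mathbb EQ_j\ge c2^j.$$
A nonnegative quadratic form $Q$ in centered Gaussians satisfies $\mathbb Ee^{-Q}\le(1+2\mathbb EQ)^{-1/2}$, by diagonalization. Thus $Q_j\to\infty$ in probability, and property 2 follows for sufficiently large $n_j$. ∎

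**Proof of Theorem 2(b).** This example exploits the points that the training sample misses. Fix $\theta=2^{-j-1}$, let the block have $N$ equally likely points, and set
$$
\kappa(x,z)=1_{x=z}-N^{-1}+N^{-3/2},\qquad n=\lceil N\log N/(2\theta)\rceil .
$$
The constant $e=\theta^{-1/2}$ on the block is a unit eigenfunction with eigenvalue $\lambda=\theta N^{-3/2}$. The other eigenvalues equal $\theta/N$. If $\bar\alpha$ is the average of coefficients $\alpha_x$ over the block, then
$$
\Big\|\sum_x\alpha_x\kappa_x\Big\|_{\mathcal H}^2=\sum_x(\alpha_x-\bar\alpha)^2+\sqrt N\,\bar\alpha^2 . \tag{10}
$$

Let $N\to\infty$. The number $N_x$ of training inputs equal to $x$ has mean $\bar N=n\theta/N\sim\frac12\log N$. The number $Y$ of points with $N_x=0$ has mean $N(1-\theta/N)^n\sim\sqrt N$. Its variance is at most its mean, by negative correlation. Thus $\sqrt N/2\le Y\le2\sqrt N$ with probability tending to one, and we work on this event.

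We first bound the RKHS norm of $h=\mathscr K_n^pe$ from below. Let $v_i=e(x_i)\bar N/N_{x_i}$ for inputs in the block, and $v_i=0$ otherwise. Then
$$
\langle e,v\rangle_n=1-\frac YN,\qquad S^*v=\frac{\sqrt\theta}N\sum_{N_x>0}\kappa_x,\qquad\|v\|_n^2=\frac{\bar N}N\sum_{N_x>0}\frac1{N_x}.
$$
By (10), $\|S^*v\|_{\mathcal H}^2\le\theta N^{-2}(Y+\sqrt N)\le3\lambda$. The binomial bound $\mathbb E(N_x+1)^{-1}\le1/\bar N$ gives $\mathbb E\|v\|_n^2\le2$. So $\|v\|_n^2\le j$ outside an event of probability $2/j$. Since $e(\mathbf X)$ lies in the range of $\mathbf G$, (2) and Hölder's inequality give
$$
\langle e,v\rangle_n\le\|h\|_{\mathcal H}\|\mathbf G^{1/2-p}v\|_n\le\|h\|_{\mathcal H}\,\|v\|_n^{2p}\,\|S^*v\|_{\mathcal H}^{1-2p}.
$$
Consequently $\|h\|_{\mathcal H}^2\ge c\lambda^{2p-1}/j$.

Write $h=\sum_x\alpha_x\kappa_x$. The coefficients vanish at the $Y$ missed points, so $\sum_x(\alpha_x-\bar\alpha)^2\ge Y\bar\alpha^2$. Also $h(x)$ differs from $\alpha_x-\bar\alpha$ by a constant. By (10),
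$$\sum_xh(x)^2\ge\sum_x(\alpha_x-\bar\alpha)^2\ge\tfrac13\|h\|_{\mathcal H}^2.$$
Given $\mathbf X$, the test sum $\sum_{n<i\le2n}h(x_i)^2$ has mean $\bar N\sum_xh(x)^2$ and variance at most $\bar N(\sum_xh(x)^2)^2$. By Chebyshev's inequality, with total probability at least $1-2/j-o(1)$,
$$
\sum_{n<i\le2n}h(x_i)^2\ge\frac cj\,\lambda^{2p-1}\log N\ge\frac{c'}j\,w_p^+(\lambda).
$$

Set $g^{(j)}=(2^j/w_p^+(\lambda))^{1/2}e$. Property 1 holds for large $N$. Let $\mathbf a$ and $\widehat{\mathbf a}$ be the values of $\mathscr K^pg^{(j)}$ and $\mathscr K_n^pg^{(j)}$ at the test inputs. With the above probability $|\widehat{\mathbf a}|^2\ge c'2^j/j$, whereas $\mathbb E|\mathbf a|^2\le2^jn\lambda\to0$. Comparing the variances of the test responses in the direction of $\widehat{\mathbf a}$ gives property 2 for large $N$.

Finally, the $\varphi_k$ are uncorrelated. Indeed, $g^{(j)}$ is an eigenfunction, and white noise on equally likely points has a scalar covariance operator. ∎

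### 3.5 Proof of the Rates

**Proof of Theorem 3.** (a) Put $q=2p+1$, so that $\widehat{\mathbf V}=n(\mathbf G^q+\tau^q)$. We may assume that the sum in the statement is finite, in which case $f\in\mathcal H$. The $\varphi_k$ are independent with variances $\lambda_k$. Apply Lemma 2 with the two models interchanged. By (5), $d_n\le5\eta$, where
$$
\eta^2=\sum_k\lambda_k\langle\xi(e_k),F_k(T_n)\xi(e_k)\rangle_{\mathcal H},\qquad F_k(t)=\frac{tD(t,\lambda_k)^2}{t^q+\tau^q}\le\frac{t\max\{t,\lambda_k\}^{2p-2}}{t^q+\tau^q}.
$$

Suppose $p\le1/2$. Then $F_k\le\lambda_k^{2p-1}\tau^{-q}$ and $F_k\le\lambda_k^{2p-2}\tau^{1-q}$. Using the first bound for $\lambda_k\le\tau$ and the second otherwise gives $\lambda_kF_k\le\tau^{-1}\min\{1,\lambda_k/\tau\}^{2p}$. The result follows from (3).

Suppose $p>1/2$. Then $F_k(t)\le\max\{t,\tau\}^{-2}\le2/(\tau(t+\tau))$. Let $R=(T+\tau)^{-1}$ and $\ell(x)=\langle\kappa_x,R\kappa_x\rangle_{\mathcal H}\le1/\tau$. Put $\Lambda=\int\ell\,d\mu=\sum_k\lambda_k/(\lambda_k+\tau)$. We have
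$$\mathbb E\|R^{1/2}(T_n-T)R^{1/2}\|_F^2\le\frac1n\int\ell^2d\mu\le\frac{\Lambda}{n\tau}.$$
Hence $(T_n+\tau)^{-1}\preceq2R$ outside an event of probability at most $4\Lambda/(n\tau)$. The expectation of $\eta^2$ restricted to the complement of that event is at most
$$\frac4{n\tau}\sum_k\lambda_k\int e_k^2\,\ell\,d\mu\le\frac{4\Lambda}{n\tau}.$$
Thus $\mathbb E\,d_n^2\le104\Lambda/(n\tau)$, as required. Under the stated polynomial decay, the sum in (a) has order $\tau^{-1/\alpha}$, and $n^{-1}\tau^{-1-1/\alpha}\asymp n^{-\gamma}$.

(b) Only the lower bound remains, and constants may now depend on $\alpha$ and $\sigma$. If $N_k$ inputs equal $k$, then $f(k)=\lambda_k^p\nu(k)$ and $f_n(k)=(N_k/n)^p\nu(k)$, with the $\nu(k)$ independent standard normals. Each observed $k$ contributes to $\boldsymbol\Delta$ the eigenvalue
$$
\frac{N_k\lambda_k^{2p}}{\sigma^2+N_k\lambda_k^{2p}}\left[\Big(\frac{N_k}{n\lambda_k}\Big)^{2p}-1\right].
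$$
The set $J=\{k:\tau\le\lambda_k\le2\tau\}$ has size of order $\tau^{-1/\alpha}$, and $n\tau\to\infty$. By the Berry–Esseen theorem, for large $n$ and every $k\in J$, the event $N_k\ge n\lambda_k+\sqrt{n\lambda_k}$ has probability at least $0.15$. On this event $N_k\lambda_k^{2p}\ge\sigma^2$, so the eigenvalue is at least $c(n\tau)^{-1/2}$.

Let $\chi\in[0,1]$ be the fraction of $k\in J$ for which the event occurs. Lemma 1 gives $d_n^2\ge c\chi\min\{1,|J|/(n\tau)\}$, and taking expectations proves the bound. The paths lie in $\mathcal H$ exactly when $\sum_k\lambda_k^{2p}<\infty$, that is, when $\gamma>0$. ∎

## 4 Conclusions

For $p\ne1/2$, a nondegenerate IGP with paths in the RKHS can be replaced by its finite-sample variant without asymptotically changing the law of the training data. At $p=1/2$, and for prediction when $p\le1/2$, slightly more regularity is needed, and we have determined exactly how much.

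The weights are optimal over the class of bounded kernels, and weaker conditions may suffice for a particular kernel. We have also kept $\kappa$, $\kappa_\nu$, $p$ and $\sigma$ fixed. The results therefore do not cover fitted hyper-parameters, or the supervised low-rank approximation that Tan and Mukherjee apply to the SIGP.
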